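# The Dependence of Strong Mixing on Region Size for Log Gaussian Cox Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic theory of Guan and Loh (2007) for inhomogeneous spatial point patterns assumes a bound on the strong mixing coefficient of two regions that is linear in their area $p$. We study how far this bound can be improved for planar log Gaussian Cox processes. The intensity is assumed bounded above and away from zero, and the Gaussian field has constant variance and continuous covariance. Let $\delta$ measure the covariance between the two regions. We show that the mixing coefficient is $O(\delta)$, with no area factor and no spectral condition, whenever $\log p$ is at most a small multiple of $\log^2(1/\delta)$. A nonstationary example shows that this range is optimal up to the multiple. The area cannot be ignored even for standard stationary models. If the covariance is real analytic and vanishes at infinity, then the coefficient of two half-planes takes its largest possible value, $1/4$, at every distance $k$. For the squared exponential covariance, the passage from near independence to maximal dependence occurs for $\log p$ between orders $k^4$ and $k^4\log^2k$. For a stationary covariance with a positive power law tail, the condition of Guan and Loh holds if and only if the exponent exceeds two.

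KEY WORDS: Log Gaussian Cox Process, Maximal Correlation, Strong Mixing.

## 1 Introduction

Inference from a single spatial point pattern usually rests on the near independence of its distant parts. Let $\alpha(p;k)$ denote the largest strong mixing coefficient of a convex region of area at most $p$ and a translate at distance at least $k$ (see Section 2). Guan and Loh (2007) derived the asymptotic normality of the Poisson likelihood estimator of the intensity under the condition
$$\sup_p\frac{\alpha(p;k)}{p}=O(k^{-\epsilon})\quad\text{for some }\epsilon>2.\tag{1}$$
This limit theorem underlies their thinned block bootstrap confidence intervals.

Their example with an unbounded range of dependence is the log Gaussian Cox process (LGCP; Møller *et al.*, 1998). Citing Doukhan (1994, p.59), they state that an LGCP satisfies (1) if the covariance of its Gaussian field decays with exponent greater than $2+\epsilon$ and the spectral density is bounded away from zero. Similar criteria appear in later work (e.g. Coeurjolly and Møller, 2014). The cited result concerns fields on a lattice, however, and an integrable spectral density on the plane cannot be bounded away from zero. Yang and Guan (2024, Section 5.3) point out the lack of a general criterion in continuous space. Nor can mixing always be inherited from the field. A field with squared exponential covariance, for example, is determined by its values on any disc.

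In this paper, we ask how far the statement about the LGCP can be improved, both in the decay exponent and in the factor $p$. For the exponent, we show that a covariance of order $\|\mathbf u\|^{-\epsilon}$ already gives (1), without a spectral condition, and that this is sharp.

The factor $p$ is our main concern. Let $\delta$ be the size of the covariance between two regions, as defined in (3) below. In Section 2 we prove that their mixing coefficient is $O(\delta)$ for all areas up to $\exp\{\gamma\log^2(1/\delta)\}$, where $\gamma>0$ depends only on the variance of the field. In Section 3 we construct events showing that the coefficient can be close to $1/4$ once $\gamma$ is replaced by a larger constant. The same construction shows that an LGCP with a real analytic stationary covariance vanishing at infinity is never strongly mixing over half-planes, however fast the covariance decays and however small the intensity is. Section 4 applies the results to two families of covariance models.

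The closest earlier bounds known to us are those of Poinas *et al.* (2019, Proposition 2.8) for associated point processes, which include the LGCP with nonnegative covariance. For a covariance of order $\|\mathbf u\|^{-a}$ with $a>2$, they give $\alpha(p;k)=O\{p\min(p,k^2)k^{-a}\}$, and hence (1) when $a>4$. We remove the leading factor $p$ for areas up to a superpolynomial size, allow covariances of either sign, and prove a matching lower bound for positive tails. The $\beta$-mixing bound of Poinas (2019) requires exponential moments of the counts, which an LGCP lacks. The failure of mixing for analytic Gaussian fields is classical. It does not by itself carry over to the point process, which has only finitely many events in a bounded set, and we know of no earlier result of this kind for the LGCP.

## 2 Notation and Upper Bounds

Let $G$ be a measurable centered Gaussian field with continuous covariance $c(\mathbf x,\mathbf y)$ and constant variance $\sigma^2>0$. It is defined on a closed subset of $\mathbb R^2$, which is the whole plane except in Theorem 4. Given $G$, let $N$ be a Poisson process with intensity
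$$\Lambda(\mathbf x)=\lambda(\mathbf x)\exp\{G(\mathbf x)-\sigma^2/2\},\qquad 0<\lambda_*\le\lambda(\mathbf x)\le\lambda^*<\infty.\tag{2}$$
These assumptions hold throughout. When $G$ is stationary we write $c(\mathbf x-\mathbf y)$ for its covariance. In that case $N$ is second-order reweighted stationary, with intensity $\lambda$ and pair correlation function $e^c$.

For a Borel set $E$, let $\mathcal F(E)$ be the $\sigma$-algebra generated by $N\cap E$. The strong mixing coefficient of two sets is
$$\alpha(E_1,E_2)=\sup\{|P(A_1\cap A_2)-P(A_1)P(A_2)|:A_i\in\mathcal F(E_i)\}\le 1/4 .$$
Equivalently, it is the supremum of $|\mathrm{Cov}(f,h)|$ over $[0,1]$-valued variables $f$ and $h$ that are measurable for $\mathcal F(E_1)$ and $\mathcal F(E_2)$, respectively. The maximal correlation is the supremum of $\mathrm{Corr}(f,h)$ over nonconstant square integrable variables with the same measurability.

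Following Guan and Loh (2007), $\alpha(p;k)$ is the supremum of $\alpha(E_1,E_2)$ over compact convex $E_1$ of area at most $p$ and translates $E_2$ at distance at least $k$ in the maximum norm. We write $\|\cdot\|$ for the Euclidean norm, $\bar\Phi$ for the standard normal tail function, and $C$ for positive constants that may change from line to line.

We measure the covariance between two sets by
$$\delta(E_1,E_2)=\max\Big\{\sup_{E_1\times E_2}|c|,\ \sup_{\mathbf x\in E_1}\int_{E_2}|c(\mathbf x,\mathbf y)|\,d\mathbf y,\ \sup_{\mathbf y\in E_2}\int_{E_1}|c(\mathbf x,\mathbf y)|\,d\mathbf x\Big\}.\tag{3}$$
If $G$ is stationary and the sets are at distance at least $k$, then (3) is at most the larger of $\sup_{\|\mathbf u\|\ge k}|c(\mathbf u)|$ and $\int_{\|\mathbf u\|\ge k}|c(\mathbf u)|\,d\mathbf u$, whatever their areas.

**Theorem 1.** *Let $E_1$ and $E_2$ be disjoint Borel sets of area at most $p$, and write $\delta=\delta(E_1,E_2)$.*

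*(a) For every $p>0$,*
$$\alpha(E_1,E_2)\le\tfrac14\lambda^*p\sup_{E_1\times E_2}|c|.$$

*(b) For every integer $n\ge1$ there is a constant $C_n$, depending only on $n$, $\sigma$ and $\lambda^*$, such that for $p\ge1$,*
$$\alpha(E_1,E_2)\le C_n\Big\{\delta+\big(\delta\,e^{\sigma\sqrt{2\log p}}\big)^n\Big\}.$$

*Proof.* See Appendix A. □

For a stationary field, part (a) gives (1) as soon as $|c(\mathbf u)|=O(\|\mathbf u\|^{-\epsilon})$. Part (b) removes the area from the bound over a long range. Indeed, fix $0<\gamma<1/(2\sigma^2)$ and take $n\ge(1-\sigma\sqrt{2\gamma})^{-1}$. Then
$$\alpha(E_1,E_2)\le C\delta\quad\text{whenever }0<\delta<1\text{ and }\log p\le\gamma\log^2(1/\delta),\tag{4}$$
where $C$ depends only on $\gamma$, $\sigma$ and $\lambda^*$.

## 3 Lower Bounds

### 3.1 The Construction

We first describe the idea. Fix two sites $\mathbf s_1$ and $\mathbf s_2$, and consider the rare event that $G$ exceeds a high level $M$ at both. Its probability is at least $e^{-CM^2}$. When it occurs, the number of points near $\mathbf s_1$ is exponentially large in $M$, so these points determine the nearby values of $G$ with exponentially small error. If $G$ is analytic, this accuracy suffices to extrapolate to $\mathbf s_2$. An observer near either site can therefore recognize that both peaks are present, with an error probability much smaller than the probability of the event itself.

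We then place about $e^{CM^2}$ such pairs of sites along two parallel strips. Their number is chosen so that some pair has a double peak with probability about one half. This last event can be read, up to a small error, from either strip alone.

The use of many distant copies along a boundary follows Bradley (1993), who proved that strong mixing and mixing in maximal correlation are equivalent for strictly stationary random fields in dimension two or more. Polynomial extrapolation of analytic functions from noisy values is also well studied (e.g. Demanet and Townsend, 2019). What is specific to the LGCP is that the rare event supplies the accuracy needed to detect it.

### 3.2 Failure of Mixing and the Critical Area

**Theorem 2.** *Assume that $G$ is stationary, that $c$ is real analytic in a neighborhood of the origin, and that $c(\mathbf u)\to0$ as $\|\mathbf u\|\to\infty$.*

*(a) The maximal correlation of $\mathcal F(E_1)$ and $\mathcal F(E_2)$ equals one for any two nonempty open sets.*

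*(b) For every $k>0$, $\lim_{p\to\infty}\alpha(p;k)=1/4$. The half-planes $\{x_1\le0\}$ and $\{x_1\ge k\}$ have strong mixing coefficient $1/4$.*

*Proof.* See Appendix B. □

Theorem 2 covers the squared exponential covariance, the Cauchy covariances $\sigma^2(1+\|\mathbf u\|^2)^{-a/2}$, and the Bessel covariance $\sigma^2J_0(\|\mathbf u\|)$. Independent thinning to a positive constant intensity, as in the thinned block bootstrap, produces another process of the form (2) with the same field. Thinning therefore does not restore mixing.

For the squared exponential covariance we can locate the transition.

**Theorem 3.** *Let $c(\mathbf u)=\sigma^2\exp(-\|\mathbf u\|^2)$.*

*(a) For every $0<\gamma<1/(2\sigma^2)$ there is a constant $C$ such that $\alpha(p;k)\le Ce^{-k^2}$ whenever $k\ge1$ and $\log p\le\gamma k^4$.*

*(b) There is a constant $C'$ such that $\alpha(p_k;k)\to1/4$ as $k\to\infty$ whenever $\log p_k\ge C'k^4\log^2k$.*

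*Proof.* See Appendix B. □

Thus the critical area is $\exp(k^{4+o(1)})$. Since $\delta$ is at most of order $e^{-k^2}$ here, the range of $\log p$ in (4) is optimal for stationary fields up to a factor of order $\{\log\log(1/\delta)\}^2$. We have not closed this gap for stationary fields. Over the class of fields in Theorem 1, the range has exactly the right order.

**Theorem 4.** *Fix $\sigma>0$ and a constant intensity $\lambda>0$. For every sufficiently small $\delta>0$ there are disjoint compact sets $E_1,E_2$ and a Gaussian field on their union, with variance $\sigma^2$ and continuous covariance, such that $\delta(E_1,E_2)\le\delta$, both areas are at most $\exp\{C\log^2(1/\delta)\}$, and*
$$\alpha(E_1,E_2)\ge\frac14-\frac{C}{\log(1/\delta)}.$$
*The constant $C$ depends only on $\sigma$ and $\lambda$.*

*Proof.* See Appendix B. □

These results do not conflict with the limit theorem of Guan and Loh (2007). The process in Theorem 3 satisfies (1) for every $\epsilon$. They show that a mixing condition intended to cover this process must make some allowance for the size of the regions, although a far smaller allowance than a factor $p$ is enough.

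## 4 Applications to Covariance Models

### 4.1 Power Law Covariances

We write $\asymp$ when the ratio of two quantities lies between two positive constants.

**Corollary 1.** *Assume that $G$ is stationary and that $c(\mathbf u)\asymp\|\mathbf u\|^{-a}$ for large $\|\mathbf u\|$, where $a>0$.*

*(a) For large $k$, $\sup_p\alpha(p;k)/p\asymp k^{-a}$. In particular, (1) holds if and only if $a>2$.*

*(b) If $a>2$ and $0<\gamma<(a-2)^2/(2\sigma^2)$, then*
$$\alpha(p;k)\asymp\min(p,k^2)\,k^{-a},$$
*uniformly over large $k$ and $1\le p\le\exp(\gamma\log^2k)$.*

*Proof.* See Appendix C. □

For a Cauchy covariance with $a>2$, the coefficient therefore grows linearly in $p$ from $p=1$ to $p=k^2$. It then stays of order $k^{2-a}$ beyond every power of $k$. By Theorem 2, it finally rises to $1/4$. We do not determine where that rise takes place for this model.

### 4.2 Powered Exponential Covariances

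**Corollary 2.** *Let $c(\mathbf u)=\sigma^2\exp(-\|\mathbf u\|^\nu)$ with $0<\nu\le2$. Then $\sup_p\alpha(p;k)\to0$ as $k\to\infty$ if and only if $\nu<2$.*

*Proof.* See Appendix C. □

The case $\nu<2$ follows from the classical spectral argument of Kolmogorov and Rozanov (1960). It includes the exponential covariance used in the simulations of Guan and Loh (2007). The only member of the family for which the area cannot be ignored is the one with the fastest decay.

## Appendix A: Proof of Theorem 1

We combine two standard tools: Gaussian interpolation and the Fock space identity for Poisson processes. Gaussian interpolation has been used to obtain mixing bounds for restricted classes of events of smooth fields by Piterbarg (1996) and Beliaev *et al.* (2020).

For a function $f$ of a point configuration, let $D_{\mathbf x}f$ be the change in $f$ when a point is added at $\mathbf x$.

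**Lemma 1.** *Let $E_1,E_2$ be bounded disjoint Borel sets of area at most $p$. Let $f=f(N\cap E_1)$ and $h=h(N\cap E_2)$ take values in $[0,1]$. Then*
$$|\mathrm{Cov}(f,h)|\le\tfrac14\lambda^*p\sup_{E_1\times E_2}|c|.\tag{5}$$
*Suppose further that $p\ge1$, and put $\delta=\delta(E_1,E_2)$, $\bar\delta=\delta e^{\sigma\sqrt{2\log p}}$ and*
$$J=\int_{E_1}\int_{E_2}c(\mathbf x,\mathbf y)\,\mathrm E[\Lambda(\mathbf x)D_{\mathbf x}f]\;\mathrm E[\Lambda(\mathbf y)D_{\mathbf y}h]\,d\mathbf y\,d\mathbf x.$$
*Then, for every $n\ge2$ and with constants depending only on $n$, $\sigma$ and $\lambda^*$,*
$$|\mathrm{Cov}(f,h)|\le C\bar\delta,\qquad|J|\le C\delta,\qquad|\mathrm{Cov}(f,h)-J|\le C_n(\delta^2+\bar\delta^{\,n}).\tag{6}$$

*Proof.* Suppose first that $G$ is constant on each cell of finite Borel partitions of $E_1$ and $E_2$. Continuity of $c$ is not used in this case.

*Step 1: derivatives.* Let $F=\mathrm E(f\mid G)$ and $H=\mathrm E(h\mid G)$. For $x=(\mathbf x_1,\dots,\mathbf x_i)\in E_1^i$, write
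$$f_i(x)=\mathrm E(D_{\mathbf x_1}\cdots D_{\mathbf x_i}f\mid G),\qquad\Lambda[x]=\Lambda(\mathbf x_1)\cdots\Lambda(\mathbf x_i),$$
and define $h_i$ on $E_2^i$ in the same way. The Fock space identity (Last and Penrose, 2017, Chapter 18) states that
$$\sum_{i\ge1}\frac1{i!}\int_{E_1^i}f_i(x)^2\Lambda[x]\,dx=\mathrm{Var}(f\mid G)\le\frac14.\tag{7}$$

Let $\partial_j$ denote differentiation in the value of $G$ on a cell $I_j$. The Poisson perturbation formula (Last and Penrose, 2017, Chapter 19) gives, for bounded $\varphi$,
$$\partial_j\mathrm E(\varphi\mid G)=\int_{I_j}\mathrm E(D_{\mathbf x}\varphi\mid G)\Lambda(\mathbf x)\,d\mathbf x.$$
Also $\partial_j\Lambda(\mathbf x)=1\{\mathbf x\in I_j\}\Lambda(\mathbf x)$. Each further derivative thus either creates a new integration variable or attaches to an existing one. By induction,
$$\partial_{j_1}\cdots\partial_{j_n}F=\sum_\pi\int_{E_1^{|\pi|}}f_{|\pi|}(x)\prod_{l=1}^n1\{\mathbf x_{\pi(l)}\in I_{j_l}\}\,\Lambda[x]\,dx.$$
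Here $\pi$ runs over the partitions of $\{1,\dots,n\}$, $|\pi|$ is the number of blocks, and $\pi(l)$ is the block containing $l$. Since $|f_i|\le2^i$, all derivatives grow at most exponentially in $G$. The same formula holds for $H$.

For $0\le t\le1$, let $\mathrm E_t$ refer to the Gaussian field with covariance $c$ within each $E_i$ and $tc$ between them. This is a valid covariance, being a convex combination of those for $t=0$ and $t=1$. Put $\psi(t)=\mathrm E_t(FH)$. Since $f$ and $h$ are conditionally independent given $G$,
$$\mathrm{Cov}(f,h)=\psi(1)-\psi(0).$$
By Gaussian integration by parts, differentiating in $t$ applies the operator $\sum c_{jj'}\partial_j\partial_{j'}$ inside the expectation. In this sum $j$ and $j'$ index the cells of $E_1$ and $E_2$, and $c_{jj'}$ is the covariance between the two cells. Hence $\psi$ is smooth on $[0,1]$, with
$$\psi^{(n)}(t)=\sum_{\pi,\pi'}\mathrm E_t\iint K_{\pi\pi'}(x,y)f_{|\pi|}(x)h_{|\pi'|}(y)\Lambda[x]\Lambda[y]\,dx\,dy,\tag{8}$$
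where $K_{\pi\pi'}(x,y)=\prod_{l=1}^nc(\mathbf x_{\pi(l)},\mathbf y_{\pi'(l)})$.

For $n=1$, the Cauchy–Schwarz inequality and (7) give
$$|\psi'(t)|\le\tfrac14\sup_{E_1\times E_2}|c|\;\mathrm E_t\Big(\int_{E_1}\Lambda\int_{E_2}\Lambda\Big)^{1/2}\le\tfrac14\lambda^*p\sup_{E_1\times E_2}|c|.$$
This proves (5).

*Step 2: the derivatives at zero.* Every coordinate of $y$ occurs in at least one factor of $K_{\pi\pi'}$. For each coordinate, integrate one such factor and bound the others by $\delta$. This gives $\sup_x\int|K_{\pi\pi'}|\,dy\le\delta^n$, and the same holds with $x$ and $y$ exchanged. By Schur's test, $K_{\pi\pi'}$ has operator norm at most $\delta^n$ between the Lebesgue $L^2$ spaces.

At $t=0$ the expectation in (8) factors. With $u_i(x)=\mathrm E\{f_i(x)\Lambda[x]\}$, the Cauchy–Schwarz inequality and (7) yield
$$\int u_i(x)^2dx\le\sup_x\mathrm E\Lambda[x]\cdot\mathrm E\int f_i(x)^2\Lambda[x]\,dx\le(\lambda^*)^ie^{\sigma^2i^2/2}\,i!/4.$$
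The same bound holds for $h$. Therefore
$$|\psi^{(n)}(0)|\le C_n\delta^n,\qquad\psi'(0)=J.\tag{9}$$

*Step 3: the remainder.* Define
$$W=\inf_{L\ge1}\Big\{L+\int_{E_1\cup E_2}(\Lambda-L)_+\Big\}\ge1.$$
From (3), $\int_{E_2}|c(\mathbf x,\mathbf y)|\Lambda(\mathbf y)\,d\mathbf y\le\delta W$ for all $\mathbf x\in E_1$, and symmetrically. Apply Schur's test as in Step 2, now with the measures $\Lambda[x]\,dx$ and $\Lambda[y]\,dy$. Together with (7), it gives
$$|\psi^{(n)}(t)|\le C_n\delta^n\,\mathrm E_tW^n.$$

For $z\ge0$, let $L_z=\max(1,\lambda^*)e^{\sigma^2/2+\sigma z}$. The law of each $\Lambda(\mathbf x)$ does not depend on $t$, and
$$\mathrm E(\Lambda(\mathbf x)-L_z)_+\le\lambda^*\mathrm E\big[e^{G(\mathbf x)-\sigma^2/2}1\{G(\mathbf x)>\sigma^2+\sigma z\}\big]=\lambda^*\bar\Phi(z)\le\tfrac12\lambda^*e^{-z^2/2}.$$
Markov's inequality now gives $P_t(W>2L_z)\le pe^{-z^2/2}$. With $z_0=\sqrt{2\log p}$, it follows that
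$$P_t(W>2L_{z_0}e^{\sigma z})\le e^{-z^2/2}\quad\text{for all }z\ge0.$$
Thus $\mathrm E_tW^n\le C_ne^{n\sigma z_0}$, and
$$\sup_t|\psi^{(n)}(t)|\le C_n\bar\delta^{\,n}.\tag{10}$$
The first two bounds in (6) follow from (10) and (9) with $n=1$. The third follows from Taylor's theorem, because $\delta^j\le\delta^2+\bar\delta^{\,n}$ for $2\le j\le n$.

*Step 4: general fields.* Partition $E_1$ and $E_2$ into finitely many cells of diameter at most $1/m$. On each cell, replace $G$ by its value at one point of that cell. Let $c_m$, $\Lambda_m$ and $N_m$ be the resulting covariance, intensity and point process.

By uniform continuity, $c_m\to c$ and $\mathrm E|\Lambda_m(\mathbf x)-\Lambda(\mathbf x)|\to0$ uniformly on these bounded sets. Given $G$, the processes $N_m$ and $N$ can be coupled to differ with probability at most $\int_{E_1\cup E_2}|\Lambda_m-\Lambda|$. Since $|D_{\mathbf x}f|\le1$ and $\mathrm E\Lambda(\mathbf x)^2$ is bounded, the quantities $\mathrm{Cov}(f,h)$, $J$ and $\delta$ for $N_m$ converge to those for $N$. Hence (5) and (6) pass to the limit. □

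*Proof of Theorem 1.* For bounded sets, (a) is (5). Part (b) follows from (6), using $\delta^2\le\delta+\bar\delta^{\,n}$ when $n\ge2$. For unbounded sets, every event in $\mathcal F(E_i)$ can be approximated in probability by events depending on bounded subsets of $E_i$. Passing to subsets does not increase either bound. □

## Appendix B: Proofs of Theorems 2–4

**Lemma 2.** *Let $U_1,U_2$ be disjoint closed discs of radius $\rho\le1$ with centers $\mathbf s_1,\mathbf s_2$. Assume that $G$ is continuously differentiable on them and that, for some $b>0$,*
$$\sigma^2+c(\mathbf s_1,\mathbf s_2)\ge b,\qquad P\Big(\sup_{U_1\cup U_2}\|\nabla G\|>t\Big)\le b^{-1}e^{-bt^2}\quad(t>0).\tag{11}$$
*There are constants $r\in(0,\rho/2]$, $M_0$ and $C$, depending only on $b,\rho,\sigma$ and $\lambda_*$, with the following property.*

*Let $M\ge M_0$. Suppose that, for both $(i,j)=(1,2)$ and $(i,j)=(2,1)$, there are at most $M$ nodes $\mathbf x_l$ within distance $r$ of $\mathbf s_i$ and real weights $w_l$ such that*
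$$\sum_l|w_l|\le e^{M/40},\qquad\Big\|G(\mathbf s_j)-\sum_lw_lG(\mathbf x_l)\Big\|_{L^2}\le M^{-4}.\tag{12}$$
*Put $B=\{G(\mathbf s_1)>M,\ G(\mathbf s_2)>M\}$. Then*
$$e^{-CM^2}\le P(B)\le e^{-M^2/(2\sigma^2)},$$
*and there are events $A_i\in\mathcal F(U_i)$ with $P(A_i\triangle B)\le CP(B)/M$ for $i=1,2$.*

*Proof.* *Step 1: the law of the lower peak.* Let $Z=\min\{G(\mathbf s_1),G(\mathbf s_2)\}$ and $q(t)=P(Z>t)$. Then $Z=X-|Y|$, where the half-sum $X$ and the half-difference $Y$ of the two values are independent. We have $v^2=\mathrm{Var}\,X\ge b/2$ and $\mathrm{Var}\,Y\le\sigma^2$, and
$$q(t)=\mathrm E\,\bar\Phi\{(t+|Y|)/v\}.$$
The normal density is at most $(1+z)\bar\Phi(z)$ for $z\ge0$. Moreover, an increasing and a decreasing function of $|Y|$ have nonpositive covariance. These two facts give
$$0\le-q'(t)\le v^{-1}\{1+(t+\sigma)/v\}\,q(t)\qquad(t\ge0).$$
Also $q(0)\ge\bar\Phi(\sigma/v)/2$. Put $\eta=2M^{-2}$. Integrating the differential inequality shows that, for large $M$,
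$$q(M)\ge e^{-C_1M^2},\qquad P(|Z-M|\le\eta)\le Cq(M)/M.\tag{13}$$
The upper bound on $P(B)=q(M)$ is the usual normal tail bound.

*Step 2: a regularity event.* Choose $K$ with $bK^2=C_1+1$, and set $r=\min\{\rho/2,1/(8K)\}$. Let $\Omega$ be the event that $\|\nabla G\|\le KM$ on both discs and that both prediction errors in (12) are at most $M^{-2}$ in absolute value. The prediction errors are centered Gaussian variables, so
$$P(\Omega^c)\le b^{-1}e^{-(C_1+1)M^2}+4e^{-M^4/2}.\tag{14}$$

*Step 3: the observable events.* Let $\varepsilon=e^{-M/20}$, which is at most $r$ for large $M$. Let $Q_{\mathbf x}$ be the disc of radius $\varepsilon$ about $\mathbf x$, and define
$$\hat G(\mathbf x)=\frac{\sigma^2}2+\log\frac{N(Q_{\mathbf x})}{\int_{Q_{\mathbf x}}\lambda}.$$
Fix $i$ and use the nodes near $\mathbf s_i$. Let $A_i$ be the event that the counts at $\mathbf s_i$ and at all nodes are positive and
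$$\hat Z_i:=\min\Big\{\hat G(\mathbf s_i),\ \sum_lw_l\hat G(\mathbf x_l)\Big\}>M.$$
All the small discs lie within distance $2r$ of $\mathbf s_i$, so $A_i\in\mathcal F(U_i)$.

Condition on a realization of $G$ in $\Omega$. We use the Chernoff bound that a Poisson variable of mean $\mu$ deviates from $\mu$ by $z\mu$ or more, in a given direction, with probability at most $e^{-z^2\mu/3}$ for $0<z\le1$. There are two cases.

Suppose first that $G(\mathbf s_i)<M-2$, so that $B$ fails. The event $A_i$ requires $N(Q_{\mathbf s_i})$ to exceed
$$\kappa=e^{M-\sigma^2/2}\int_{Q_{\mathbf s_i}}\lambda\ \ge\ C^{-1}e^{9M/10}.$$
The conditional mean of this count is at most $\kappa e^{-2+KM\varepsilon}\le\kappa/2$. Hence, for large $M$, the conditional probability of $A_i$ is at most $e^{-\kappa/6}\le\exp(-e^{M/4})$.

Suppose next that $G(\mathbf s_i)\ge M-2$. Within distance $2r$ of $\mathbf s_i$ we have $G\ge M-2-2rKM\ge M/2$. Each of the counts used in $\hat Z_i$ therefore has conditional mean at least $C^{-1}e^{2M/5}$. Except with conditional probability at most $2(M+1)\exp(-e^{M/4})$, all of them have relative error at most $\varepsilon$. In that case
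$$|\hat G-G|\le(KM+2)\varepsilon$$
at $\mathbf s_i$ and at every node. By (12) and the definition of $\Omega$, for large $M$,
$$|\hat Z_i-Z|\le e^{M/40}(KM+2)\varepsilon+M^{-2}\le\eta.$$
The events $A_i$ and $B$ can then differ only if $|Z-M|\le\eta$.

Combining the two cases,
$$P(A_i\triangle B)\le P(|Z-M|\le\eta)+P(\Omega^c)+2(M+1)\exp(-e^{M/4}).$$
By (13) and (14), this is at most $Cq(M)/M$. □

**Lemma 3.** *Suppose that $m$ pairs of discs $U_1^l\subset E_1$ and $U_2^l\subset E_2$ satisfy the hypotheses of Lemma 2 with the same $b$, $\rho$ and $M$. Suppose that their events $B^l$ have a common probability $q$, and that $m=\lceil q^{-1}\log2\rceil$. Then $m\le e^{CM^2}$ and*
$$\alpha(E_1,E_2)\ge\frac14-\frac CM-\xi,\qquad\text{where }\ \xi=\Big|P\Big(\bigcap_l(B^l)^c\Big)-(1-q)^m\Big|.$$

*Proof.* The bound on $m$ follows from Lemma 2. Let $B^*=\bigcup_lB^l$ and $A_i^*=\bigcup_lA_i^l\in\mathcal F(E_i)$. Then
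$$P(A_i^*\triangle B^*)\le Cmq/M\le C/M.$$
Hence the covariance of the indicators of $A_1^*$ and $A_2^*$ is at least $P(B^*)\{1-P(B^*)\}-C/M$. Finally, $|P(B^*)-1/2|\le\xi+Cq$ and $q\le C/M$. □

We will verify (12) by polynomial extrapolation. For the $n$ nodes $l\ell/n$, $l=0,\dots,n-1$, and a target $d\ge\ell>0$, the Lagrange weights satisfy
$$\sum_l|w_l|\le\sum_{l=0}^{n-1}\frac{(dn/\ell)^{n-1}}{l!\,(n-1-l)!}=\frac{(2dn/\ell)^{n-1}}{(n-1)!}\le(2ed/\ell)^n.\tag{15}$$

*Proof of Theorem 2.* Let $\mu$ be the spectral measure of $G$. A characteristic function that is analytic near zero belongs to a distribution with an exponential moment (Lukacs, 1970, Section 7.1). So for each unit vector $\mathbf e$ there is a $\tau>0$ with
$$\int e^{2\tau|\boldsymbol\omega\cdot\mathbf e|}\,\mu(d\boldsymbol\omega)<\infty.$$
In particular, all spectral moments are finite, and we may take $G$ to be continuously differentiable.

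Fix distinct sites $\mathbf s_1,\mathbf s_2$ and disjoint discs of radius $\rho\le1$ about them. The supremum of an almost surely bounded Gaussian process has a Gaussian tail (the Borell–TIS inequality; Adler and Taylor, 2007, Theorem 2.1.1). This gives the second part of (11), with a constant that by stationarity does not depend on the centers. The first part also holds. Indeed, $|c(\mathbf u)|=\sigma^2$ would imply $|c(j\mathbf u)|=\sigma^2$ for all integers $j$, which is impossible for $\mathbf u\ne\mathbf 0$. Let $r$ be given by Lemma 2.

Write $\mathbf s_2-\mathbf s_1=d\mathbf e$ with $d>0$. The spectral isometry identifies $G(\mathbf s_1+z\mathbf e)$, for real $z$, with the function
$$\Gamma(z)=e^{iz\boldsymbol\omega\cdot\mathbf e}\in L^2(\mu).$$
The map $\Gamma$ is holomorphic in the strip $|\mathrm{Im}\,z|<\tau$. The function
$$z(\zeta)=\frac{2\tau}\pi\log\frac{1+\zeta}{1-\zeta}$$
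maps the unit disc onto this strip. Let $\zeta_*\in(0,1)$ solve $z(\zeta_*)=d$. Choose $\ell>0$ and $R<1$ such that $\ell<\zeta_*<R-\ell$ and $z(\ell)\le r$.

Let $w_l$ be the Lagrange weights for the nodes $\zeta_l=l\ell/n$ and the target $\zeta_*$. Hermite's remainder formula gives
$$\Gamma(d)-\sum_lw_l\Gamma(z(\zeta_l))=\frac1{2\pi i}\oint_{|\zeta|=R}\ \prod_{l=0}^{n-1}\frac{\zeta_*-\zeta_l}{\zeta-\zeta_l}\ \frac{\Gamma(z(\zeta))}{\zeta-\zeta_*}\,d\zeta.$$
The norm of the right side is at most $C\{\zeta_*/(R-\ell)\}^n$, which is exponentially small in $n$. Take
$$\mathbf x_l=\mathbf s_1+z(\zeta_l)\mathbf e,\qquad M=40n\log(2e/\ell).$$
By (15), both inequalities in (12) hold for all large $n$, and $n\le M$. Reversing $\mathbf e$ gives (12) in the other direction.

For (a), choose the discs inside the given open sets. As $n\to\infty$, Lemma 2 gives $P(B)\to0$ and $P(A_i\triangle B)/P(B)\to0$. The correlation of the indicators of $A_1$ and $A_2$ therefore tends to one.

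For (b), take $\rho=1$, $\mathbf s_1=(-1,0)$ and $\mathbf s_2=(k+1,0)$. Fix a large $n$, and let $m$ be as in Lemma 3. Translate the pair of discs by $(0,lL)$ for $l=1,\dots,m$, where $L\ge3$. The translates lie in the rectangles
$$E_1=[-2,0]\times[0,(m+1)L],\qquad E_2=E_1+(k+2,0),\tag{16}$$
which are at distance $k$ and lie in the two half-planes. As $L\to\infty$, the values of $G$ at the $m$ pairs of centers converge in law to independent pairs, so $\xi\to0$. Lemma 3 gives
$$\liminf_{L\to\infty}\alpha(E_1,E_2)\ge1/4-C/M.$$
Letting $n\to\infty$ proves (b), because $\alpha(p;k)$ is nondecreasing in $p$. □

*Proof of Theorem 3.* For sets at distance at least $k$ we have $\delta\le\pi\sigma^2e^{-k^2}$. Part (a) follows from Theorem 1(b) with $n\ge(1-\sigma\sqrt{2\gamma})^{-1}$.

For (b), use the sites and unit discs from the proof of Theorem 2(b), and put $d=k+2$. Since $c>0$, the constant in (11) can be chosen independently of $k$. The same is then true of the constants in Lemma 2.

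Let $n=\lceil4e^3d^2\rceil$. Extrapolate to $\mathbf s_2$ from the nodes $\mathbf s_1+(lr/n,0)$, $l=0,\dots,n-1$, using the Lagrange weights. The $n$th derivative of $G$ along the first axis has variance $\sigma^2(2n)!/n!\le\sigma^24^nn!$. Apply the Lagrange remainder formula to $t\mapsto\mathrm E\{VG(\mathbf s_1+(t,0))\}$, and take the supremum over variables $V$ with $\|V\|_{L^2}=1$. This bounds the $L^2$ prediction error by
$$\frac{d^n}{n!}\,\sigma2^n\sqrt{n!}\le\sigma\Big(\frac{4ed^2}n\Big)^{n/2}\le\sigma e^{-n}.$$
By (15) and symmetry, (12) holds in both directions for large $k$, with
$$M=40n\log(2ed/r)\le Ck^2\log k.$$

Now use the rectangles (16) with $L=m$. The covariance matrix of each pair of central values has eigenvalues at least $\sigma^2/2$. Covariances between different pairs are at most $\sigma^2e^{-m^2}$. The Kullback–Leibler divergence of this Gaussian vector from the vector with independent pairs is therefore $O(m^2e^{-2m^2})$. Since $m\to\infty$ with $k$, Pinsker's inequality gives $\xi\to0$. By Lemma 3, $\alpha(E_1,E_2)\to1/4$. The area of each rectangle is
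$$2m(m+1)\le e^{CM^2}\le\exp(C'k^4\log^2k).\qquad\square$$

*Proof of Theorem 4.* Put $\theta=\delta/(2\pi\sigma^2)$, and assume that $\theta\le1$. For $l=1,\dots,m$, let $U_1^l$ and $U_2^l$ be the closed unit discs about $\mathbf s_1^l=(0,3l)$ and $\mathbf s_2^l=(3,3l)$. Set $E_i=\bigcup_lU_i^l$. Let all $X_l,Y_l$ be independent centered normal variables with variance $\sigma^2$. For $\|\mathbf u\|\le1$, define
$$G(\mathbf s_1^l+\mathbf u)=X_l\cos\theta u_1+Y_l\sin\theta u_1,\qquad G(\mathbf s_2^l+\mathbf u)=Y_l\cos\theta u_1+X_l\sin\theta u_1.$$
This field has variance $\sigma^2$. The covariance between the two discs of a pair is $\sigma^2\sin\{\theta(u_1+u_1')\}$, and different pairs are independent. Hence $\delta(E_1,E_2)\le2\pi\sigma^2\theta=\delta$.

On the $l$th pair, $\|\nabla G\|\le(X_l^2+Y_l^2)^{1/2}$. So (11) holds with a constant independent of $\theta$. Moreover,
$$G(\mathbf s_2^l)=\frac{G(\mathbf s_1^l+(r,0))-\cos(\theta r)\,G(\mathbf s_1^l)}{\sin(\theta r)},$$
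and the same identity holds with the sites exchanged. The absolute weights sum to at most $4/(\theta r)$. Thus (12) holds with $M=40\log\{4/(\theta r)\}$, which is of order $\log(1/\delta)$. Choose $m$ as in Lemma 3. Then $\xi=0$, each $E_i$ has area $\pi m\le e^{CM^2}$, and the lemma gives the result. □

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Theorem 1(a) gives $\alpha(p;k)\le Cpk^{-a}$ for all $p$ and large $k$. If $a>2$, sets at distance at least $k$ have $\delta\le Ck^{2-a}$. In the stated range of $p$,
$$\delta e^{\sigma\sqrt{2\log p}}\le Ck^{-(a-2-\sigma\sqrt{2\gamma})},$$
where $a-2-\sigma\sqrt{2\gamma}>0$. Theorem 1(b) with a sufficiently large $n$ gives $\alpha(p;k)\le Ck^{2-a}$. This proves both upper bounds.

By monotonicity in $p$, it remains to prove $\alpha(p;k)\ge C^{-1}pk^{-a}$ in two cases: $p=1$ with $a>0$, and $1\le p\le k^2$ with $a>2$. Take
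$$E_1=[0,\sqrt p]^2,\qquad E_2=E_1+(k+\sqrt p,0).$$
For large $k$ we have $c\asymp k^{-a}$ on $E_1\times E_2$, so $\delta\asymp pk^{-a}$. In both cases,
$$\mathrm{Var}\,N(E_1)\le\lambda^*p+(\lambda^*)^2\int_{E_1}\int_{E_1}|e^{c(\mathbf x-\mathbf y)}-1|\,d\mathbf x\,d\mathbf y\le Cp.$$

Let $T=N(E_1)-\mathrm EN(E_1)$ and $s=K\sqrt p$, where $K\ge2$. Let $f$ be $1/2+T/(2s)$ truncated to $[0,1]$. Then $D_{\mathbf x}f\ge0$, and $D_{\mathbf x}f=1/(2s)$ when $|T|\le s/2$. By the Cauchy–Schwarz and Chebyshev inequalities, for a large enough constant $K$,
$$\mathrm E[\Lambda(\mathbf x)D_{\mathbf x}f]\ge\frac{\lambda_*-\lambda^*e^{\sigma^2/2}P(|T|>s/2)^{1/2}}{2s}\ge\frac{\lambda_*}{4s}\qquad(\mathbf x\in E_1).$$
Define $h$ on $E_2$ in the same way. Then $J\ge C^{-1}pk^{-a}$, and (6) with $n=2$ gives
$$\frac{|\mathrm{Cov}(f,h)-J|}{J}\le Cpk^{-a}e^{2\sigma\sqrt{2\log p}}.$$
In both cases the right side tends to zero as $k\to\infty$, uniformly in $p$. This proves the lower bounds. □

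*Proof of Corollary 2.* The case $\nu=2$ follows from Theorem 2. For $\nu<2$, the spectral density $S$ of $G$ is a multiple of an isotropic stable density. It is continuous and positive, and it is asymptotic to a positive multiple of $\|\boldsymbol\omega\|^{-2-\nu}$ (Blumenthal and Getoor, 1960). Hence
$$S(\boldsymbol\omega)\ge C^{-1}(1+\|\boldsymbol\omega\|)^{-4}.$$

Let $\chi$ be a smooth radial function equal to zero for $\|\mathbf u\|\le1/2$ and to one for $\|\mathbf u\|\ge1$. For $k\ge1$, put $c_k(\mathbf u)=c(\mathbf u)\chi(\mathbf u/k)$. The derivatives of $c_k$ up to order four have $L^1$ norm $O(e^{-k^\nu/8})$. Its Fourier transform is therefore at most $Ce^{-k^\nu/8}S$ in absolute value.

Consider two finite linear combinations of values of $G$, taken over sets at distance at least $k$. Their covariance is unchanged when $c$ is replaced by $c_k$. By Fourier inversion and the Cauchy–Schwarz inequality, their correlation is at most $Ce^{-k^\nu/8}$. For jointly Gaussian families, the strong mixing coefficient is at most the supremum of such linear correlations (Kolmogorov and Rozanov, 1960).

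Finally, for $[0,1]$-valued functions $f$ and $h$ of $N$ on the two sets,
$$\mathrm{Cov}(f,h)=\mathrm{Cov}\{\mathrm E(f\mid G),\mathrm E(h\mid G)\}.$$
Each conditional expectation takes values in $[0,1]$ and depends only on the field over the corresponding set. Thus $\sup_p\alpha(p;k)\le Ce^{-k^\nu/8}$. □

## References

Adler, R. J. and Taylor, J. E. (2007), *Random Fields and Geometry*, New York: Springer.

Beliaev, D., Muirhead, S. and Rivera, A. (2020), "A Covariance Formula for Topological Events of Smooth Gaussian Fields", *Annals of Probability*, 48, 2845–2893.

Blumenthal, R. M. and Getoor, R. K. (1960), "Some Theorems on Stable Processes", *Transactions of the American Mathematical Society*, 95, 263–273.

Bradley, R. C. (1993), "Equivalent Mixing Conditions for Random Fields", *Annals of Probability*, 21, 1921–1926.

Coeurjolly, J.-F. and Møller, J. (2014), "Variational Approach for Spatial Point Process Intensity Estimation", *Bernoulli*, 20, 1097–1125.

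Demanet, L. and Townsend, A. (2019), "Stable Extrapolation of Analytic Functions", *Foundations of Computational Mathematics*, 19, 297–331.

Doukhan, P. (1994), *Mixing: Properties and Examples*, New York: Springer-Verlag.

Guan, Y. and Loh, J. M. (2007), "A Thinned Block Bootstrap Variance Estimation Procedure for Inhomogeneous Spatial Point Patterns", *Journal of the American Statistical Association*, 102, 1377–1386.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960), "On Strong Mixing Conditions for Stationary Gaussian Processes", *Theory of Probability and Its Applications*, 5, 204–208.

Last, G. and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

Lukacs, E. (1970), *Characteristic Functions* (2nd ed.), London: Griffin.

Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998), "Log Gaussian Cox Processes", *Scandinavian Journal of Statistics*, 25, 451–482.

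Piterbarg, V. I. (1996), *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Providence: American Mathematical Society.

Poinas, A. (2019), "A Bound of the β-Mixing Coefficient for Point Processes in Terms of Their Intensity Functions", *Statistics and Probability Letters*, 148, 88–93.

Poinas, A., Delyon, B. and Lavancier, F. (2019), "Mixing Properties and Central Limit Theorem for Associated Point Processes", *Bernoulli*, 25, 1724–1754.

Yang, J. and Guan, Y. (2024), "Fourier Analysis of Spatial Point Processes", arXiv:2401.06403.
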